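# On the Cost of Using a Learned Sketch for Low Rank Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that two learned sparse sketches with $m$ rows capture a $(1+\beta)$-approximate rank-$k$ approximation of an $n\times d$ matrix $A$, where $n\ge d$. Liu, Liu, Vakilian, Wan and Woodruff showed how to exploit them while keeping a worst-case factor of $1+\varepsilon$. Their running time is that of classical sketching plus a term proportional to $\beta^{-4}$, so it grows as the learned sketches get better. We show when this term can be removed, and what replaces it otherwise.

- The term is unnecessary under their affine embedding hypothesis. Under the weaker hypothesis that the sketched subspaces contain a good solution, it is unnecessary if the output may have rank $k+1$. We then obtain the factor $1+\min\{\beta,\varepsilon\}$ in time $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(m/\varepsilon)$, without knowing $\beta$.
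- For rank $k$ under the weaker hypothesis, we replace $\beta^{-4}$ by $\Phi=\min\{n,k/\beta\}\cdot\min\{d,k/\beta,m/g\}$, where $g\ge0$ is a lower bound on the relative gap at the $k$-th singular value. This is at most $k^2/\beta^2$, and at most $nm/g$ however small $\beta$ is.
- We prove that $\Theta((n+d)m+\Phi)$ is the optimal size of a linear sketch for this task, learned sketches included. For $m\ge 2k$ this is tight up to a constant factor in all parameters.

## 1 Introduction

A standard way to approximate a large matrix $A$ is to compute two sketches, $SA$ and $AR^\top$, and search for a rank-$k$ matrix of the form $AR^\top ZSA$. With random sparse $S$ and $R$, this gives a $(1+\varepsilon)$-approximation in time $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(k/\varepsilon)$ [CW17, ACW16]. Indyk, Vakilian and Yuan [IVY19] found that a sketch trained on past inputs can be much more accurate than a random one of the same size.

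Liu et al. [LLVWW20, Theorem 5.2] brought learned sketches to input-sparsity time. If learned sketches with $\mathrm{poly}(k/\varepsilon)$ rows have accuracy $\beta$, their algorithm has error of order $\min\{\beta,\varepsilon\}$ and runs in time
$$O\Big(\mathrm{nnz}(A)+(n+d)\,\mathrm{poly}(k/\varepsilon)+\frac{k^4}{\beta^4}\,\mathrm{poly}(k/\varepsilon)\Big).$$
The same last term appears in the later work [LLLVW23]. It already exceeds the number of entries of $A$ at $\beta=(nd)^{-1/4}$.

Their proof assumes that $S$ and $R$ are affine $\beta$-embeddings. It uses this only to deduce that some rank-$k$ matrix $AR^\top ZSA$ is a $(1+O(\beta))$-approximation. We call this weaker condition the *span hypothesis*. No method with output of that form can assume less.

The table lists the time spent beyond $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(m/\varepsilon)$, up to $\mathrm{poly}(m/\varepsilon)$ factors. Here $\gamma>0$ is any constant. Every row also has the worst-case guarantee.

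| Result | Hypothesis | Rank | Factor | Extra time |
|---|---|---|---|---|
| [LLVWW20] | embedding or span | $k$ | $1+O(\beta)$ | $\beta^{-4}$ |
| Corollary 3.2 | embedding | $k$ | $1+O(\beta)$ | none |
| Theorem 4.2 | span | $k+1$ | $1+\beta$ | none |
| Theorem 5.3 | span, gap $g$ | $k$ | $1+(1+\gamma)\beta$ | $n/g$ |
| Theorem 5.3 | span | $k$ | $1+(1+\gamma)\beta$ | $\min\{n,\beta^{-1}\}\min\{d,\beta^{-1}\}$ |

Corollary 3.2 is elementary. The main results are Theorem 4.2, Theorem 5.3, and the matching lower bound on sketch size in Theorem 6.1.

Our algorithms never estimate a cost to accuracy $\beta$. Instead, they use the fact that sketching errors are small along the singular directions of every nearly optimal solution. A left sketch has this property for right singular directions, and a right sketch has it for left ones. We merge the two into one estimate with both properties.

**Related work on sketching the core matrix.** Recovering $Z$ from a further two-sided sketch is standard [CW17, BWZ16, TYUC19]. Ye et al. [YWZZ19] analyze it without a rank constraint, in terms of the residual matrices that we also use. Their error is relative to the whole cost, whereas ours must be relative to its excess over the optimum. Lazzarino et al. [LAN25] study how accurately singular values can be extracted from approximate subspaces.

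A bilinear sketch that estimates the optimal cost within $1\pm\beta$ needs size $\Omega(k^2/\beta^4)$ [LLW24]. On the other hand, a term $\tilde O(\beta^{-2})\,\mathrm{poly}(m)$ can be derived by applying TensorSketch to the vectorized problem [Pag13, DSSW18], so we do not claim that exponent alone as new. That route gives neither the bounds independent of $\beta$ nor the optimal size.

## 2 Preliminaries

**Notation.** Throughout, $1\le k<m\le d\le n$. We write $M_k$ for a best rank-$k$ approximation of $M$, $M^+$ for the pseudoinverse, and $\|M\|_*$ for the nuclear norm. Projections are orthogonal, and $\lesssim$ hides absolute constants. Let
$$\mathrm{OPT}=\|A-A_k\|_F^2,\qquad \mathrm{exc}(X)=\|A-X\|_F^2-\mathrm{OPT},\qquad \mathrm{gap}(M)=1-\frac{\sigma_{k+1}(M)}{\sigma_k(M)}.$$
We assume $\mathrm{OPT}>0$, and set $\mathrm{gap}(M)=1$ if $\sigma_{k+1}(M)=0$.

As in [LLVWW20], we count exact arithmetic operations, SVDs have their usual cost, and outputs are given in factored form. An algorithm is *one-pass* if it sees $A$ only through linear measurements chosen independently of $A$.

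**Definition 2.1 (Accuracy of learned sketches).** *Let $S\in\mathbb R^{m\times n}$ and $R\in\mathbb R^{m\times d}$ be any matrices with $O(1)$ nonzeros per column. Their accuracy on $A$ is*
$$\beta=\beta(A)=\min_{\mathrm{rank}(Z)\le k}\mathrm{exc}(AR^\top ZSA)/\mathrm{OPT}.$$

Let $U,V$ have $p>k$ orthonormal columns each, with spans containing $\mathrm{col}(AR^\top)$ and $\mathrm{row}(SA)$. Unless stated otherwise, $p=m$. Define the *core* $C=U^\top AV$ and the *residuals*
$$E=(I-UU^\top)AV,\qquad F=(I-VV^\top)A^\top U,\qquad W=(I-UU^\top)A(I-VV^\top).$$
Then $A=UCV^\top+EV^\top+UF^\top+W$ is an orthogonal decomposition. For $Z\in\mathbb R^{p\times p}$, abbreviate $\mathrm{exc}(UZV^\top)$ to $\mathrm{exc}(Z)$, and put $e=\mathrm{exc}(C_k)$. We have
$$\mathrm{exc}(Z)-e=\|C-Z\|_F^2-\|C-C_k\|_F^2,\qquad 0\le e\le\beta\,\mathrm{OPT}.\tag{2.1}$$
Direct multiplication computes $C$ in time proportional to $m\cdot\mathrm{nnz}(A)$. To avoid this cost, we estimate $C$ with random sketches.

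**Definition 2.2 (Quality of a random sketch).** *A random matrix $T$ has quality $t\ge p$ if, for every fixed choice of the objects involved, each of the following holds with probability at least $1-10^{-4}$.*

- *(Q1) On a given subspace of dimension at most $2p$, we have $\|v\|/2\le\|Tv\|\le2\|v\|$ for all $v$.*
- *(Q2) Given matrices $L,B$ and a matrix $U$ with $p$ orthonormal columns, $\Gamma=(TU)^+T(I-UU^\top)$ satisfies*
$$\sqrt t\,\|L\Gamma B\|_2\le\|L\|_F\|B\|_2+\|L\|_2\|B\|_F,\qquad \sqrt t\,\|L\Gamma B\|_F\le\|L\|_F\|B\|_F.$$

The identity has every quality. A CountSketch with $O(pt)$ rows has quality $t$, as does a scaled Gaussian matrix with $O(t)$ rows (Lemma A.1).

## 3 Fast Worst-Case Guarantees for Learned Sketches

One source of the $\beta^{-4}$ term is that the learned and random solutions are compared to accuracy $\beta$. Accuracy $\varepsilon$ is enough if every close comparison is decided in favor of the learned solution.

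> **Algorithm 1** SAFEGUARD$(A,X_L,\varepsilon)$
> 1. Compute a $(1+\varepsilon/4)$-approximation $X_R$ by learning-free sketching [CW17, ACW16].
> 2. Let $\xi=\varepsilon/20$. Using CountSketches with $O(\xi^{-2})$ rows on both sides, compute $(1\pm\xi)$-estimates $\tilde f_L,\tilde f_R$ of the costs of $X_L,X_R$.
> 3. Return $X_R$ if $(1+\xi)\tilde f_R<(1-\xi)\tilde f_L$. Otherwise return $X_L$.

**Lemma 3.1.** *Let $\varepsilon\in(0,1]$, and let $X_L$ have rank $O(k)$. Algorithm 1 is one-pass and takes time $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(k/\varepsilon)$. With probability at least $0.98$, its output has excess at most $\min\{\mathrm{exc}(X_L),\varepsilon\,\mathrm{OPT}\}$.*

Recall that $S$ is an *affine $b$-embedding* for $(M,B)$ if $\|S(MX-B)\|_F^2=(1\pm b)\|MX-B\|_F^2$ for all $X$.

**Corollary 3.2.** *In time $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(m/\varepsilon)$ one can compute a matrix of rank at most $k$ with the following guarantees, with probability at least $0.98$. It is a $(1+\varepsilon)$-approximation. It is also a $\big(\frac{1+b}{1-b}\big)^2$-approximation if $S$ and $R$ are affine $b$-embeddings for $(A_k,A)$ and $((SA)^\top,A^\top)$, where $b<1$ need not be known.*

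The same comparison removes the term $d/\beta^4$ from the regression bound of [LLVWW20, Theorem 3.2].

## 4 Fast Learning-Based Approximation with Rank $k+1$

Under the span hypothesis we must still find the good solution. The following routine estimates the core twice and reconciles the two estimates.

> **Algorithm 2** CROSS-CORE$(A,U,V,t)$
> 1. Draw independent sketches $T,T'$ of quality $t$. Compute $TA$ and $AT'^\top$.
> 2. Set $C^L=(TU)^+TAV$ and $C^R=\big((T'V)^+T'A^\top U\big)^\top$.
> 3. Let $\hat E,\hat F\in\mathbb R^{p\times p}$ be the positive semidefinite square roots of the Gram matrices of $TAV-TUC^L$ and $T'A^\top U-T'V(C^R)^\top$.
> 4. Solve $K_1\hat E-\hat FK_2=C^L-C^R$, minimizing $\|K_1\|_F^2+\|K_2\|_F^2$.
> 5. Return $\hat C=C^L-K_1\hat E$, together with $\hat E$.

**Lemma 4.1.** *Let $\eta\in(0,1]$. For a suitable $t=O(p^2/\eta^2)$, with probability at least $0.99$ the error $N=\hat C-C$ satisfies, for all $v$,*
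$$\|Nv\|\le\eta\|Ev\|,\qquad\|N^\top v\|\le\eta\|Fv\|,\qquad \|Ev\|/2\le\|\hat Ev\|\le2\|Ev\|.$$
*If step 4 minimizes $\max\{\|K_1\|_2,\|K_2\|_2\}$ instead, then $t=O(p/\eta^2)$ suffices.*

**Learned sketching algorithm.** Truncating $\hat C$ instead of $C$ loses a little accuracy. One additional rank-one term recovers the whole loss.

> **Algorithm 3** LEARNED-LOWRANK-PLUS-ONE
> 1. Compute $U,V$ from $AR^\top$ and $SA$. Run CROSS-CORE with CountSketches and $\eta=1/(256k)$.
> 2. If $\sigma_{k+1}(\hat C)\ge\|\hat E\|_2$, set $X_L=U\hat C_{k+1}V^\top$.
> 3. Otherwise, let $v$ be a top unit eigenvector of $\hat E$. Compute $Ev=(I-UU^\top)A(Vv)$ and set $X_L=U\hat C_kV^\top+(Ev)(Vv)^\top$.
> 4. Return SAFEGUARD$(A,X_L,\varepsilon)$.

**Theorem 4.2 (No dependence on $\beta$).** *For all $A,S,R$ and $\varepsilon\in(0,1]$, Algorithm 3 runs in time $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(m/\varepsilon)$. With probability at least $0.9$ it returns $X$ of rank at most $k+1$ with*
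$$\|A-X\|_F^2\le(1+\min\{\beta,\varepsilon\})\,\mathrm{OPT}.$$
*For every $\gamma\in(0,1]$, a one-pass variant attains the factor $1+\min\{(1+\gamma)\beta,\varepsilon\}$ in time $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(m/(\varepsilon\gamma))$.*

## 5 Fast Learning-Based Approximation with Rank $k$

**Definition 5.1.** *For a target accuracy $b\in[0,1]$ and a gap bound $g\in[0,1]$, let*
$$\Phi(b,g)=\min\Big\{n,\frac kb\Big\}\cdot\min\Big\{d,\frac kb,\frac mg\Big\},$$
*where division by zero gives $\infty$.*

**The two-sided sketch.** We first need a sharper analysis of the usual estimate of the core. Let
$$\Lambda=\|A-UC_kV^\top\|_F^2+p\,\|A-UCV^\top\|_2^2\ \le\ (p+1)(\mathrm{OPT}+e).$$

**Lemma 5.2.** *Let $T,T'$ be independent sketches of quality $t$. Put $\tilde C=(TU)^+TAT'^\top((T'V)^+)^\top$ and $\kappa=k\Lambda/t$. With probability at least $0.99$, every $Z$ of rank at most $k$ satisfies*
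$$|\langle\tilde C-C,\;Z-C_k\rangle|\lesssim\sqrt{\kappa\,\mathrm{exc}(Z)}+\kappa.$$

Because the bound shrinks with $\mathrm{exc}(Z)$, the quality $t$ can scale as $1/b$ rather than $1/b^2$.

**Learned sketching algorithm.** We compress $A$ on both sides and apply CROSS-CORE to the result.

> **Algorithm 4** LEARNED-LOWRANK
> 1. Compute $U,V$ from $AR^\top$ and $SA$.
> 2. Draw independent $T,T'$ of quality $t_1$, using the identity for a sketch that would not reduce the dimension. Let $A'=TAT'^\top$, kept implicitly. Compute QR factorizations $TU=U'G_U$ and $T'V=V'G_V$.
> 3. Let $\hat C'$ be the output of CROSS-CORE$(A',U',V',t_2)$. If its sketches would have at least as many rows as $A'$ has columns, store $A'$ and take $\hat C'=U'^\top A'V'$ instead.
> 4. Set $\hat C=G_U^{-1}\hat C'G_V^{-\top}$. Return SAFEGUARD$(A,U\hat C_kV^\top,\varepsilon)$.

**Theorem 5.3 (Low rank approximation).** *Let $\varepsilon,\gamma\in(0,1]$ and $b,g\in[0,1]$. With CountSketches and suitable $t_1,t_2$, Algorithm 4 is one-pass and runs in time*
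$$O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(m/\varepsilon)+\Phi(b,g)\,\mathrm{poly}(m/\gamma).$$
*With probability at least $0.9$ it returns $X$ of rank at most $k$ such that:*

1. ***Worst-case bound:*** $\|A-X\|_F^2\le(1+\varepsilon)\,\mathrm{OPT}$.
2. ***Learned bound:*** *if $\mathrm{gap}(A)\ge g$, then* $\|A-X\|_F^2\le(1+\beta+\gamma\max\{\beta,b\})\,\mathrm{OPT}$.

*For constant $\gamma$, a variant with Gaussian sketches attains the learned bound from $O((n+d)m+\Phi(b,g))$ linear measurements.*

The setting of [LLVWW20] is $g=0$ and $b=\beta$. It assumes nothing about the spectrum, and $\Phi\le\min\{k^2/\beta^2,\ dk/\beta\}$. With $b=0$ the algorithm needs no information about $\beta$, and $\Phi\le nm/g$.

## 6 Lower Bounds

**Theorem 6.1 (Optimal sketch size).** *For every $K\ge1$ there is $c>0$ such that the following holds. Let $2k\le m\le d/2$, $0<b\le ck/m$ and $0\le g\le c$. Let $S$ and $R$ select the first $m$ coordinates. Consider a randomized algorithm that receives $SA$, $AR^\top$ and $L$ further linear measurements chosen independently of $A$. Suppose that whenever $\beta(A)\le b$ and $\mathrm{gap}(A)\ge g$, it returns a $(1+Kb)$-approximation of rank at most $k$ with probability at least $2/3$. Then $L=\Omega_K(\Phi(b,g))$.*

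The output need not lie in the learned subspaces. If $m>d/2$, $b>ck/m$ or $g>c$, then $\Phi=O_K(nm)$, which is the order of the size of the learned sketches. So for all $m\ge2k$ and $b>0$, Theorems 5.3 and 6.1 determine the total size as $\Theta((n+d)m+\Phi)$ for every fixed $K>1$.

In particular, for $g=0$ and $b\le ck/n$, rank $k$ requires $\Omega(nd)$ measurements. Rank $k+1$ requires only $(n+d)\,\mathrm{poly}(m)$, by Theorem 4.2.

Theorem 6.1 does not bound the time of algorithms with unrestricted access to $A$. For those, the same construction gives a reduction.

**Proposition 6.2.** *Suppose that, for some constant $K$ and all inputs, a rank-$k$ $(1+K\beta)$-approximation can be computed in time $O(\mathrm{nnz}(A))+(n+d)\,\mathrm{poly}(m)$. Let $G_0\in\mathbb R^{n\times d}$, and let $Y_1,Y_2$ have $k$ orthonormal columns. Then $Y_1^\top G_0Y_2$ can be computed to any prescribed accuracy in time $O(\mathrm{nnz}(G_0))+(n+d)\,\mathrm{poly}(k)$.*

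We know no algorithm with this running time. Such products are closely related to counting triangles in sparse lopsided graphs; see [AV26] for recent progress.

## 7 Conclusions

The cost of using a learned sketch need not grow with its accuracy if it is an affine embedding, if the input has a spectral gap, or if one extra unit of rank is allowed. For rank $k$ under the span hypothesis, the optimal sketch size is $\Theta((n+d)m+\Phi)$. We have not optimized the polynomial factors in the running times or studied finite precision. It remains open whether the optimal size can be attained, up to a constant, in input-sparsity time.

## A Missing Proofs

### A.1 Basic Lemmas

**Lemma A.1.** *For $t\ge p$, a CountSketch with $r=O(pt)$ rows has quality $t$. So does a matrix with $r=O(t)$ rows and independent $N(0,1/r)$ entries.*

*Proof.* (Q1) is the subspace embedding property. With any fixed failure probability, it holds with $O(p^2)$ rows for CountSketch [NN13] and $O(p)$ rows for Gaussians. In particular, we may assume $\|(TU)^+\|_2\le2$.

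For CountSketch, let $B'=(I-UU^\top)B$. The approximate matrix product bound [CW17] gives $\mathbb E\|U^\top T^\top TB'\|_F^2\le2p\|B\|_F^2/r$. Since $\Gamma B=(U^\top T^\top TU)^{-1}U^\top T^\top TB'$, Markov's inequality gives $\|\Gamma B\|_F\le\|B\|_F/\sqrt t$. This implies (Q2).

For Gaussians, $TU$ and $T(I-UU^\top)$ are independent. A standard Gaussian matrix $G$ satisfies [HMT11, Proposition 10.1]
$$\mathbb E\|LGB\|_2\le\|L\|_F\|B\|_2+\|L\|_2\|B\|_F,\qquad \mathbb E\|LGB\|_F^2=\|L\|_F^2\|B\|_F^2.$$
Apply these conditionally on $TU$, and use Markov's inequality. ∎

**Lemma A.2.** *If $P,Q$ are rank-$k$ projections with $ZP=Z=QZ$, then $\|EP\|_F^2\le\mathrm{exc}(Z)$ and $\|FQ\|_F^2\le\mathrm{exc}(Z)$.*

*Proof.* Split $A-UZV^\top$ on the right using $VPV^\top$. One part is $A(I-VPV^\top)$, whose squared norm is at least $\mathrm{OPT}$. The other becomes $EPV^\top$ after left multiplication by $I-UU^\top$. This proves the first bound. Transposing gives the second. ∎

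**Lemma A.3.** *If $\mathrm{rank}(X)\le k$, then $\|M-X\|_F^2-\|M-M_k\|_F^2\ge\mathrm{gap}(M)\|X-M_k\|_F^2$.*

*Proof.* Let $M'=M-M_k$. The left side equals $\|X-M_k\|_F^2-2\langle M',X\rangle$, so we may assume $M'\ne0$. Let $a=\sigma_k(M)/\sigma_{k+1}(M)$. Then $M_k$ is also a best rank-$k$ approximation of $M_k+aM'$. Hence $2a\langle M',X\rangle\le\|X-M_k\|_F^2$. ∎

We also record two inequalities. Let $\hat C=C+N$. Expanding $\|\hat C-\hat C_j\|_F^2\le\|\hat C-C_j\|_F^2$ gives
$$\mathrm{exc}(\hat C_j)-\mathrm{exc}(C_j)\le2\langle N,\hat C_j-C_j\rangle.\tag{A.1}$$
Next let $D=\hat C_k-C_k$, and let $P,Q$ be rank-$k$ projections with $\hat C_kP=\hat C_k$ and $QC_k=C_k$. Then $D=DP+QD(I-P)$. So for every matrix $N'$,
$$|\langle N',D\rangle|\le(\|N'P\|_F+\|QN'\|_F)\,\|D\|_F.\tag{A.2}$$

### A.2 Missing Proofs in Section 3

**Proof of Lemma 3.1.** A CountSketch with $O(\xi^{-2})$ rows preserves the squared Frobenius norm of a fixed matrix within $1\pm\xi/3$, with any desired constant probability [CW17, Lemma 40]. So steps 1 and 2 succeed with probability $0.98$, in the stated time. Both read $A$ only through linear sketches.

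Let $f_L,f_R$ be the true costs. If $X_R$ is returned, then
$$f_R\le\tilde f_R/(1-\xi)<\tilde f_L/(1+\xi)\le f_L.$$
Otherwise $f_L\le\big(\frac{1+\xi}{1-\xi}\big)^2f_R\le(1+\varepsilon/4)^2\mathrm{OPT}\le(1+\varepsilon)\mathrm{OPT}$. ∎

**Proof of Corollary 3.2.** Let $M=SAR^\top$. The matrix $Y=(AR^\top M^+M)_kM^+$ minimizes $\|YM-AR^\top\|_F$ subject to rank at most $k$. It is computed from the sketches in time $(n+d)\,\mathrm{poly}(m)$.

By the hypothesis on $S$, the matrix $A_k(SA_k)^+SA$ is a $\frac{1+b}{1-b}$-approximation. By the hypothesis on $R$, the cost of $YSA$ is at most $\frac{1+b}{1-b}$ times the cost of that matrix. Apply Lemma 3.1 to $X_L=YSA$. ∎

### A.3 Missing Proofs in Section 4

Below, $\Gamma$ and $\Gamma'$ are the matrices of (Q2) for $(T,U)$ and $(T',V)$.

**Proof of Lemma 4.1.** Apply (Q1) to the span of $U$ and $AV$. Since
$$\|\hat Ev\|=\min_y\|T(AVv-Uy)\|,\qquad\|Ev\|=\min_y\|AVv-Uy\|,$$
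the bounds on $\hat E$ follow. The same bounds relate $\hat F$ to $F$. Moreover, $C^L=C+\Gamma E$ and $C^R=C+(\Gamma'F)^\top$.

Let $B$ be an orthonormal basis of $\mathrm{col}(E)$. By (Q2), $\|\Gamma B\|_2\le2\sqrt{p/t}$. The matrices $E$ and $\hat E$ have the same kernel. Hence $K_1^0=\Gamma E\hat E^+$ satisfies $K_1^0\hat E=\Gamma E$ and $\|K_1^0\|_2\le4\sqrt{p/t}$. In the same way, $(\Gamma'F)^\top=\hat FK_2^0$ with $\|K_2^0\|_2\le4\sqrt{p/t}$.

Thus $(K_1^0,K_2^0)$ is feasible in step 4. The computed pair therefore has spectral norms $O(p/\sqrt t)$, or $O(\sqrt{p/t})$ in the second variant. The lemma follows from
$$N=(K_1^0-K_1)\hat E=\hat F(K_2^0-K_2).\qquad∎$$

**Proof of Theorem 4.2.** The sketches in CROSS-CORE have $\mathrm{poly}(m)$ rows, and its step 4 is a least squares problem in $2m^2$ unknowns. Computing $Ev$ takes one matrix-vector product with $A$. This gives the running time. By Lemma 3.1 and (2.1), it remains to show that $\mathrm{exc}(X_L)\le e$.

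Let $\nu=\|N\|_2$ and $s=\sigma_{k+1}(C)$. For $j\in\{k,k+1\}$, the matrix $\hat C_j-C_j$ has rank at most $4k$. Its spectral norm is at most $\sigma_{j+1}(\hat C)+\nu+\sigma_{j+1}(C)\le2(s+\nu)$. So (A.1) gives
$$\mathrm{exc}(\hat C_k)\le e+16k\nu(s+\nu),\qquad \mathrm{exc}(\hat C_{k+1})\le e-s^2+16k\nu(s+\nu).\tag{A.3}$$
Let $\rho=\|\hat E\|_2$. Lemma 4.1 gives $\nu\le2\eta\rho$.

- If $\sigma_{k+1}(\hat C)\ge\rho$, then $s\ge\rho/2$ and $\nu\le4\eta s$. Hence $16k\nu(s+\nu)\le s^2/2$, and $\mathrm{exc}(\hat C_{k+1})\le e$.
- Otherwise $s+\nu\le2\rho$, so $\mathrm{exc}(\hat C_k)\le e+\rho^2/4$. Adding $(Ev)(Vv)^\top$ lowers the cost by exactly $\|Ev\|^2\ge\rho^2/4$.

*The one-pass variant.* Take $\eta=c\gamma/k$ for a small constant $c$. Use $X_L=U\hat C_kV^\top$ if $\mathrm{gap}(\hat C)\ge1/2$, and $X_L=U\hat C_{k+1}V^\top$ otherwise.

In the first case let $x=\mathrm{exc}(\hat C_k)\ge e$. Lemma A.3, applied to $\hat C$, strengthens (A.1) by $\|D\|_F^2/2$. Together with (A.2) and Lemmas 4.1 and A.2, this gives
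$$x-e\le4\eta\sqrt x\,\|D\|_F-\tfrac12\|D\|_F^2\le8\eta^2x.$$
So $x\le(1+\gamma)e$.

In the second case $\sigma_k(C)\le2s+3\nu$. Apply Lemma A.2 to $C_{k-1}$, with the range of $P$ containing a top right singular vector of $E$. This gives $\|E\|_2^2\le e+\sigma_k(C)^2$. Therefore $\nu\le\eta(\sqrt e+2s+3\nu)$, and so $\nu\le2\eta(\sqrt e+2s)$. By (A.3),
$$\mathrm{exc}(\hat C_{k+1})\le e-s^2+O(k\eta)(e+s^2)\le(1+\gamma)e.\qquad∎$$

### A.4 Missing Proofs in Section 5

**Proof of Lemma 5.2.** By (Q1), $TU$ and $T'V$ have full column rank. Substituting the decomposition of $A$ gives
$$\tilde C-C=\Gamma E+(\Gamma'F)^\top+\Gamma W\Gamma'^\top.$$
Each $M\in\{E,F,W\}$ satisfies $\|M\|_F^2+p\|M\|_2^2\le\Lambda$. Also $\|C-C_k\|_F^2\le\Lambda$.

*Step 1: the cluster.* Rotate $U,V$ so that $C=\mathrm{diag}(\sigma_1,\dots,\sigma_p)$, in nonincreasing order. Let
$$\mu=\sigma_{k+1}^2,\qquad\mathcal I=\{i:\mu/2<\sigma_i^2<2\mu\}.$$
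Let $\Pi=\Pi_++\Pi_-$ be the coordinate projection onto $\mathcal I$, split into indices $i\le k$ and $i>k$. Put $q=|\mathcal I|$, $h=\mathrm{rank}\,\Pi_-$ and $r=\min\{k,h\}$. Since $h\mu\le2\Lambda$,
$$qr\mu\le(k+h)r\mu\le2kh\mu\le4k\Lambda.\tag{A.4}$$

*Step 2: the random events.* Let $B$ be an orthonormal basis of $\mathrm{col}(E\Pi)$. By (Q2),
$$\|\Gamma E\|_2,\ \|\Gamma'F\|_2,\ \|\Gamma W\|_2,\ \|\Gamma'W^\top\|_2\le\sqrt{2\Lambda/t},\qquad\|\Pi\Gamma B\|_2\le2\sqrt{q/t}.\tag{A.5}$$
The analogue of the last bound holds for $\Gamma'$ and $F$.

(Q2) also gives $\|W\Gamma'^\top\Pi\|_F\le\sqrt{q\Lambda/t}$. Condition on $T'$ and apply (Q2) to $T$ with left factor $\Pi$ and right factor $W\Gamma'^\top\Pi$. Repeat with $I$ in place of $\Pi$, and use $t\ge p$. We obtain
$$\|\Pi\Gamma W\Gamma'^\top\Pi\|_2\le3\sqrt{q\Lambda}/t,\qquad\|\Gamma W\Gamma'^\top\|_2\le3\sqrt{\Lambda/t}.\tag{A.6}$$
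These are fewer than twenty events, and none depends on $Z$. The rest of the proof is deterministic.

*Step 3: decomposing $Z-C_k$.* Let $x=\mathrm{exc}(Z)\ge e$. Let $P$ be a rank-$k$ projection with $ZP=Z$, let $P^*$ project onto the first $k$ coordinates, and put $\Delta=P-P^*$.

Row $i$ of $\Delta$ has squared norm $w_i$, where $w_i=1-P_{ii}$ for $i\le k$ and $w_i=P_{ii}$ for $i>k$. Since $\sum_{i\le k}w_i=\sum_{i>k}w_i$, (2.1) gives
$$x-e=\|Z-CP\|_F^2+\sum_i|\sigma_i^2-\mu|\,w_i.$$
For $i\notin\mathcal I$ we have $|\sigma_i^2-\mu|\ge\max\{\sigma_i^2,\mu\}/2$. Also $\|\Delta\|_F^2=2\sum_{i>k}w_i$, and the indices in $\mathcal I$ contribute at most $r$ to this sum. Hence
$$\|(I-\Pi)C\Delta\|_F^2\le2x,\qquad\mu\|(I-\Pi)\Delta\|_F^2\le2x,\qquad\mu\|\Delta\|_F^2\le2\mu r+4x.\tag{A.7}$$
Write $Z-C_k=D_0+D_1$, where
$$D_0=(Z-CP)+(I-\Pi)C\Delta+\Pi C\Delta(I-\Pi),\qquad D_1=\Pi C\Delta\Pi.$$
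The matrix $\Delta$ is symmetric and $\|\Pi C\|_2\le\sqrt{2\mu}$. So each summand of $D_0$ has rank at most $2k$ and Frobenius norm at most $2\sqrt x$. Thus $\|D_0\|_*\lesssim\sqrt{kx}$.

By (A.5) and (A.6), $\|\tilde C-C\|_2\lesssim\sqrt{\Lambda/t}$, and the same bound holds for each of its three terms. So each term has inner product $O(\sqrt{\kappa x})$ with $D_0$. If $\mu=0$ then $D_1=0$, so assume $\mu>0$ when bounding products with $D_1$.

*Step 4: the term $\Gamma E$.* Lemma A.2 gives $\|E\Delta\|_F\le2\sqrt x$ and $\|E\Pi_+\|_F\le\sqrt x$. Also $\|E\Pi_+\|_F\le\sqrt k\|E\|_2$. By (A.7),
$$\sqrt\mu\,\|E\Pi_+\Delta\|_*\le\|E\Pi_+\|_F\sqrt{\mu}\,\|\Delta\|_F\lesssim\sqrt{\mu rx}+\sqrt{kx}\,\|E\|_2.$$
The matrix $E\Pi_-\Delta=E\Delta-E\Pi_+\Delta-E(I-\Pi)\Delta$ has rank at most $2r$. Since $\|\Delta\|_2\le1$, its Frobenius norm is at most $3\sqrt x+\|E\|_2\sqrt{2x/\mu}$. So $\sqrt\mu\,\|E\Pi_-\Delta\|_*$ obeys the same bound as in the last display. Using (A.4), (A.5) and $q\|E\|_2^2\le\Lambda$,
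$$|\langle\Gamma E,D_1\rangle|=|\langle\Pi\Gamma B,D_1E^\top B\rangle|\lesssim\sqrt{q/t}\,\sqrt\mu\,\|E\Pi\Delta\|_*\lesssim\sqrt{\kappa x}.$$
Thus $|\langle\Gamma E,Z-C_k\rangle|\lesssim\sqrt{\kappa x}$. Applying this conclusion to $A^\top$ and $Z^\top$ handles the term $(\Gamma'F)^\top$.

*Step 5: the term $\Gamma W\Gamma'^\top$.* By (A.7), $\|D_1\|_*\lesssim\sqrt k\,(\sqrt{\mu r}+\sqrt x)$. Using (A.4), (A.6) and $q\le t$,
$$|\langle\Gamma W\Gamma'^\top,D_1\rangle|\lesssim\frac{\sqrt{k\Lambda}}t\big(\sqrt{q\mu r}+\sqrt{qx}\big)\lesssim\kappa+\sqrt{\kappa x}.\qquad∎$$

**Proof of Theorem 5.3.** Let $c$ be a small constant and $\eta=c\gamma\sqrt g$. Choose $t_2=O(p^2/\eta^2)$ as in Lemma 4.1. Choose $t_1=O(kp/(\gamma^2b))$ with $t_1\ge p$, so that
$$\kappa=k\Lambda/t_1\le c\gamma^2b\,(\mathrm{OPT}+e).\tag{A.8}$$
If $b=0$ or $g=0$, the corresponding step of the algorithm is exact.

Let $N'=\hat C'-U'^\top A'V'$. Then $\hat C=\tilde C+N_2$, where $N_2=G_U^{-1}N'G_V^{-\top}$. Substituting the decomposition of $A$ gives
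$$(I-U'U'^\top)A'V'G_V^{-\top}=(I-U'U'^\top)\,T\,(E+W\Gamma'^\top).$$
Conditionally on $T'$, apply (Q1) to the span of $U$ and $E+W\Gamma'^\top$. Lemma 4.1, applied to $A'$, then gives the first bound below for all $v$. The second follows by symmetry.
$$\|N_2v\|\le4\eta\|(E+W\Gamma'^\top)v\|,\qquad\|N_2^\top v\|\le4\eta\|(F+W^\top\Gamma^\top)v\|.$$

Let $x=\mathrm{exc}(\hat C_k)$, and take $D,P,Q$ as in (A.2). By Lemma A.2 and (A.5),
$$\|N_2P\|_F+\|QN_2\|_F\lesssim\eta(\sqrt x+\sqrt\kappa).$$
If $g=0$ then $N_2=0$. If $\mathrm{gap}(A)\ge g>0$, Lemma A.3 places both $U\hat C_kV^\top$ and $UC_kV^\top$ within distance $\sqrt{x/g}$ of $A_k$. Hence $\|D\|_F\le2\sqrt{x/g}$. In both cases, (A.1), (A.2) and Lemma 5.2 give
$$x-e\lesssim\sqrt{\kappa x}+\kappa+c\gamma x.$$
By the AM–GM inequality, $x\le(1+\gamma/4)e+O(\kappa/\gamma)$ when $c$ is small. By (A.8), (2.1) and $b\le1$, it follows that $x\le(\beta+\gamma\max\{\beta,b\})\mathrm{OPT}$. Lemma 3.1 now gives both guarantees. The failure probabilities sum to less than $0.1$.

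*Runtime analysis.* Let $r_1,r_2$ be the numbers of rows needed for qualities $t_1,t_2$. Put $n'=\min\{n,r_1\}$ and $d'=\min\{d,r_1\}$. Step 3 stores $O(n'\min\{d',r_2\})\le\Phi\,\mathrm{poly}(m/\gamma)$ numbers.

A product of CountSketches has one nonzero per column, so each entry of $A$ is processed in $O(1)$ time. Apart from SAFEGUARD, the remaining work is $\mathrm{poly}(m)$ per stored number, plus $(n+d)\,\mathrm{poly}(m)$.

*Sketch size.* If $5m>d$, store $A$. Otherwise also measure $A\Omega$ and $A^\top\Omega'$, where $\Omega,\Omega'$ are Gaussian with $4m$ columns. Include their column spans in $U$ and $V$, with $p=5m$.

By [HMT11, Theorem 10.6], with rank and oversampling both equal to $2m$,
$$\mathbb E\|(I-UU^\top)A\|_2\lesssim\sigma_{2m+1}(A)+\|A-A_{2m}\|_F/\sqrt m\lesssim\sqrt{\mathrm{OPT}/m}.$$
The same holds for $A(I-VV^\top)$. The sum of these two norms bounds $\|A-UCV^\top\|_2$. So $\Lambda\lesssim\mathrm{OPT}+e$ with probability $0.98$.

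Now omit SAFEGUARD, use Gaussian sketches, and use the second variant of Lemma 4.1. For constant $\gamma$, the argument above applies with $r_1=O(m+k/b)$ and $r_2=O(m/g)$. Then $n'\min\{d',r_2\}$ is $O(nm)$ if $k/b\le m$, and $O(\Phi)$ otherwise. ∎

### A.5 Missing Proofs in Section 6

**The hard instances.** Let $\ell=m-k\ge k$ and $\alpha\in(0,1)$. Let $Y_1\in\mathbb R^{n_0\times k}$ and $Y_2\in\mathbb R^{d_0\times\ell}$ have orthonormal columns. Split the rows into blocks of sizes $k,\ell,n_0$, and the columns into blocks of sizes $k,\ell,d_0$. Any remaining rows and columns are zero. Define
$$U_1=\tfrac1{\sqrt2}\begin{bmatrix}I\\0\\Y_1\end{bmatrix},\quad U_2=\begin{bmatrix}0\\I\\0\end{bmatrix},\quad V_1=\begin{bmatrix}I\\0\\0\end{bmatrix},\quad V_2=\tfrac1{\sqrt2}\begin{bmatrix}0\\I\\Y_2\end{bmatrix}.$$
For a matrix $G$ supported on the $n_0\times d_0$ block, let
$$A=U_1V_1^\top+\sqrt{1-\alpha}\,U_2V_2^\top+G,\qquad J=G^\top U_1,\qquad H=U_1^\top GV_2.$$
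The first $m$ columns and rows of $A$ do not depend on $G$. Their spans have orthonormal bases $U=[U_1\ U_2]$ and $V=[V_1\ V_2]$. Therefore
$$C=\begin{bmatrix}I&H\\0&\sqrt{1-\alpha}\,I\end{bmatrix},\qquad\beta(A)\,\mathrm{OPT}=\|A_k\|_F^2-\|C_k\|_F^2.$$

**Lemma A.4.** *If $\|G\|_2^2\le\rho\le\alpha/2$, then $\mathrm{gap}(A)\ge\alpha/4$ and*
$$k+\frac{\|H\|_F^2}\alpha\Big(1-\frac{\|H\|_2^2}{\alpha^2}\Big)\le\|C_k\|_F^2\le\|A_k\|_F^2\le\Upsilon:=k+\frac{\|H\|_F^2}{\alpha-\rho}+2\|J\|_F^2.$$

*Proof.* Since $U_2^\top G=0$ and $GV_1=0$,
$$A^\top A-I\preceq V_1J^\top+JV_1^\top-B,\qquad B=(1-\rho)(I-V_1V_1^\top)-(1-\alpha)V_2V_2^\top.$$
On $\mathrm{col}(V_1)^\perp$, which contains $\mathrm{col}(J)$, the matrix $B$ has eigenvalue $\alpha-\rho$ on $\mathrm{col}(V_2)$ and $1-\rho$ elsewhere. Hence $\sigma_{k+1}(A)^2\le1-\alpha/2$. Also $\sigma_k(A)\ge1$, since $AV_1=U_1$. This gives the gap.

Let $O$ have $k$ orthonormal columns, and put $a=V_1^\top O$ and $z=(I-V_1V_1^\top)O$. Completing the square, and using $V_2^\top J=H^\top$ and $\|a\|_2\le1$,
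$$\|AO\|_F^2\le k+2\langle Ja,z\rangle-\langle z,Bz\rangle\le\Upsilon-\tfrac\alpha2\|z-B^+Ja\|_F^2.\tag{A.9}$$
This gives the upper bound.

For the lower bound, $C^\top C\succeq\begin{bmatrix}I&H\\H^\top&(1-\alpha)I\end{bmatrix}$. Each of the $k$ singular values $h$ of $H$ gives the latter matrix an eigenvalue $1+y$, where $y\ge0$ and $y(y+\alpha)=h^2$. Then $y\le h^2/\alpha$, and so $y=h^2/(\alpha+y)\ge(h^2/\alpha)(1-h^2/\alpha^2)$. Sum these eigenvalues. ∎

**Proof of Theorem 6.1.** We use a two-point argument. Let $M=6\cdot10^6K$, let $\theta>0$ be sufficiently small in terms of $M$, and put $c=\theta^2/M$. Set
$$\alpha=\max\Big\{4g,\frac{Mb\ell}{\theta k}\Big\},\qquad\tau^2=\frac{Mb\alpha}k,\qquad\omega=\frac{k\ell\tau^2}\alpha=Mb\ell,$$
$$n_0=\min\Big\{n-m,\Big\lfloor\frac{\theta k}{Mb}\Big\rfloor\Big\},\qquad d_0=\min\Big\{d-m,\Big\lfloor\frac{\theta\ell}\alpha\Big\rfloor\Big\}.$$
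Then $\alpha\le\theta$, $\ell\le d_0\le n_0$ and $n_0d_0=\Omega_K(\Phi)$. Moreover,
$$n_0\tau^2\le\theta\alpha,\qquad\ell\tau^2\le\theta\alpha^2,\qquad kd_0\tau^2\le\theta\omega,\qquad\omega\le\theta^2\ell.$$
Choose $Y_1,Y_2$ independently and uniformly. Fill the block of $G$ with independent $N(0,\tau^2)$ entries. Suppose for contradiction that $L\le n_0d_0/200$.

*Typical instances satisfy the promise.* Call $G$ *typical* if
$$\|G\|_2^2\le C_0n_0\tau^2,\qquad\|H\|_2^2\le C_0\ell\tau^2,\qquad\|J\|_F^2\le C_0kd_0\tau^2.$$
For a large absolute constant $C_0$, this has probability at least $0.99$, by the Gaussian bounds quoted in Lemma A.1. For fixed $Y_1,Y_2$, the typical set is convex.

For typical $G$, apply Lemma A.4 with $\rho=C_0\theta\alpha$, noting that $\|H\|_F^2/\alpha\le C_0\omega$. We get $\mathrm{gap}(A)\ge g$ and, for an absolute constant $C_1$,
$$\|A_k\|_F^2,\ \|C_k\|_F^2\ \in\ k+\|H\|_F^2/\alpha\pm C_1\theta\omega.\tag{A.10}$$
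Also $\|A\|_F^2=k+(1-\alpha)\ell+\|G\|_F^2$, and $\|G\|_F^2\le d_0\rho\le C_0\theta^2\ell$. So $\ell/2\le\mathrm{OPT}\le2\ell$ for small $\theta$. Taking $\theta\le1/(4C_1M)$ gives $4C_1\theta\omega\le b\ell$, and hence $\beta(A)\le b$.

*Two indistinguishable instances.* Condition on the algorithm's randomness. Let $\mathcal K$ be the space of matrices on the $n_0\times d_0$ block that all $L$ measurements annihilate. Obtain $G'$ from $G$ by independently resampling its component in $\mathcal K$, and define $A',H'$ accordingly. Then $A$ and $A'$ have the same distribution, and the algorithm returns the same $X$ on both.

Given $Y_1,Y_2$, the matrix $H-H'$ is a centered Gaussian with total variance
$$v=\frac{\tau^2}2\sum_{y,y'}\|\mathrm{proj}_{\mathcal K}(yy'^\top)\|_F^2,$$
where $y$ and $y'$ range over the columns of $Y_1$ and $Y_2$. Each $yy'^\top$ is an isotropic random unit vector in dimension $n_0d_0$. So the sum falls short of $k\ell$ by at most $k\ell/200$ in expectation. With probability at least $0.99$, therefore, $v\ge k\ell\tau^2/4$.

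A centered Gaussian vector $\zeta$ with total variance $v$ satisfies $\mathbb E\exp(-u\|\zeta\|^2)\le(1+2uv)^{-1/2}$ for $u\ge0$. Taking $u=10^5/(2v)$ shows that $\Pr[\|\zeta\|^2\le10^{-5}v]<0.01$. Thus, with probability at least $0.96$, both $G$ and $G'$ are typical and
$$\|H-H'\|_F^2/(2\alpha)\ge10^{-6}\omega=6Kb\ell.$$

*No output is good for both.* On this event $(G+G')/2$ is typical as well. Let $\bar A=(A+A')/2$. Since $X$ has rank at most $k$, $\|X\|_F^2-2\langle\bar A,X\rangle\ge-\|\bar A_k\|_F^2$. By (A.10) and the parallelogram law,
$$\begin{aligned}\mathrm{exc}_A(X)+\mathrm{exc}_{A'}(X)&\ge\|A_k\|_F^2+\|A'_k\|_F^2-2\|\bar A_k\|_F^2\\&\ge\frac{\|H-H'\|_F^2}{2\alpha}-4C_1\theta\omega\ \ge\ 5Kb\ell.\end{aligned}$$
Success on both inputs would bound the left side by $4Kb\ell$. So with probability at least $0.96$, one of $A,A'$ satisfies the promise and the algorithm fails on it. By assumption this has probability at most $2/3$, a contradiction. ∎

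**Proof of Proposition 6.2.** Scale so that $\|G_0\|_F\le1$. Form the instance above with $\ell=k$, $\alpha\le1/2$ and $\tau=\alpha^2$, placing $\tau G_0$ in the block of $G$. It has $\mathrm{nnz}(G_0)+O((n+d)k)$ nonzeros, and $H=\frac\tau2Y_1^\top G_0Y_2$. Lemma A.4 with $\rho=\tau^2$ gives $\Upsilon-\|C_k\|_F^2=O(\tau^2)$.

Run the assumed algorithm. Let $O$ have $k$ orthonormal columns whose span contains the row space of its output. Then $\|AO\|_F^2\ge\Upsilon-O_K(\tau^2)$. By (A.9), $\|z-B^+Ja\|_F=O_K(\tau/\sqrt\alpha)$.

It follows that $\|z\|_F=O_K(\alpha)$. Since $a$ is square and $a^\top a=I-z^\top z$, we get $\|aa^\top-I\|_2=O_K(\alpha^2)$. Finally, $V_2^\top B^+J=H^\top/(\alpha-\rho)$, so
$$\Big\|\frac{2\alpha}\tau\,az^\top V_2-Y_1^\top G_0Y_2\Big\|_F=O_K(\sqrt\alpha).$$
This estimate is computed from the output in time $(n+d)\,\mathrm{poly}(k)$. The running time does not depend on $\alpha$, which may be taken arbitrarily small. ∎
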